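# Exploratory Causal Inference with Noisy Neurons: Exact Recovery without Screening-Off at the Optimal Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized trial with unstructured outcomes can be explored by asking which neurons of a sparse autoencoder represent the effects of the treatment. Neural Effect Search (Mencattini, Cadei and Locatello, 2025) looks for these principal neurons by recursive stratification. Its consistency proof needs them to screen off the effects exactly, and we show that arbitrarily small noise can make it return the whole dictionary. We recover the principal neurons without screening-off, by comparing second and third cumulants across the two arms. A recursive search does this in finite samples, under the alignment used in the original proof. For dependent binary outcomes in an additive background of unknown law, we determine the minimax sample size, $\Theta\big(\sigma^6\log(m/\alpha)/(\tau\lambda\gamma)^2\big)$, and attain it in polynomial time for any number of effects. Here $m$ is the number of neurons, $\alpha$ the error probability, $\sigma$ the noise-to-signal ratio, $\tau$ the smallest effect, $\lambda$ the smallest eigenvalue of the outcome covariance, and $\gamma$ the alignment margin. Finally, if the foundation model encodes the outcomes linearly, their number and neural representations can be estimated consistently with no alignment at all.

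## 1 Introduction

Experiments now record far more than their designers planned to measure. Images, videos and texts may contain treatment effects that nobody thought to annotate. Mencattini et al. (2025) proposed to look for such effects among the neurons of a sparse autoencoder (SAE) trained on foundation model features. They observed that one effect leaks into many neurons, so a powerful multiple test reports all of them. Their remedy, Neural Effect Search (NES), selects the most responsive neuron, stratifies on it, and repeats. Their main theorem states that NES asymptotically returns one principal neuron per affected outcome.

The argument treats stratifying on a neuron as if it were stratifying on the outcome that the neuron represents. The closest later guarantee, for effect modifiers, assumes explicitly that each principal neuron screens off its concept (Cadei et al., 2026). Neither theorem gives a sample size.

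> **Motivating Example:** *one behavior or two?* In the ant experiment of Mencattini et al., the best neuron for grooming has an F1-score of 0.398. Among clips with the same value of so noisy a neuron, the two arms can still differ in grooming. If a second neuron remains significant after stratification, it may reveal a second behavior, or it may be another noisy view of grooming.

In this paper, we show how to tell these explanations apart and how much data it takes. Randomization provides two samples with the same background, which therefore cancels from differences of cumulants. For binary outcomes, the differences of order two and three retain the noise-free covariances that we need. Our contributions are:

- We show that **stratification fails under arbitrarily small noise** (Theorem 3.1). We replace it with a recursive search that tolerates noisy principal neurons and has a finite-sample guarantee (Theorem 4.1).
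- We give the **minimax sample size** of exploratory causal inference in additive backgrounds, with dependent outcomes and polysemantic principal neurons. The upper bound holds for any number of effects, and the matching lower bound uses only two (Theorems 4.2 and 4.3).
- We prove **consistency without alignment** for linear features followed by any Lipschitz encoder, allowing latent binary effect modifiers (Theorem 4.4).

## 2 Effect Discovery in Randomized Controlled Trials

**Notation.** *We write $[m]=\{1,\dots,m\}$, with $m\ge2$. A subscript $t$ on $\mathbb E$ or $\mathrm{Cov}$ means conditioning on $T=t$. The letters $c,C$ denote positive absolute constants. A maximum over the empty set is zero.*

**The trial.** A randomized binary treatment $T$ affects latent outcomes $Y\in\{0,1\}^r$, where $r\ge1$ is unknown. We observe SAE codes $Z\in\mathbb R^m$ for $n$ independent units in each arm, and we treat the encoder as fixed. Put
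$$p_k^t=\mathbb E_tY_k,\qquad \tau_k=p_k^1-p_k^0\ne0,\qquad \boldsymbol\Sigma=\mathrm{Cov}_0(Y)+\mathrm{Cov}_1(Y).$$
Let $\tau>0$ be a lower bound on all $|\tau_k|$, and let $\lambda>0$ be a lower bound on the eigenvalues of $\boldsymbol\Sigma$. Note that $\lambda\le1/2$.

The neural representation $v_k\in\mathbb R^m$ is the change in the mean code when $Y_k$ is switched on, and $\mathbf V=[v_1\cdots v_r]$. The target is the set $J=\{j_1,\dots,j_r\}$ of distinct principal neurons, which the alignment conditions of Section 4 make precise.

**Neural Effect Search.** Given a selected set $S$, NES bins $Z_S$ at pooled quantiles and tests each remaining neuron with a stratified difference of means. It adds the largest effect that survives a Bonferroni correction, and stops if there is none. Theorem 4.1 of Mencattini et al. concludes that $\Pr(S_{\rm final}=J)\to1$ from three hypotheses:

- full column rank of $\mathbf V$ (their Assumption A.1);
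- alignment, including the Principal–Max condition that the largest neural effect lies at a principal neuron (A.2);
- a decomposition of conditional means (A.3).

The proof uses the last hypothesis to say that stratification removes the entire contribution of the discovered outcomes. We call this property *screening-off*.

## 3 Exploratory Causal Inference via Cumulant Contrasts

**Challenge: noisy principal neurons.** Adjusting for a mismeasured variable leaves a residual association, which a large sample detects (see, e.g., Westfall and Yarkoni, 2016). Here this brings back the paradox that NES was designed to remove.

**Theorem 3.1 (Significance collapse after stratification).** *Let $r=1$, $0<p_1^0<p_1^1<1$ and $Z=vY+\xi$. Suppose all entries of $v$ are nonzero and one is strictly largest in absolute value. Let $\xi$ be independent of $(T,Y)$, with independent Gaussian coordinates of any positive variances. Then NES with pooled stratification, at fixed quantile levels and a fixed significance level, satisfies*
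$$\Pr(S_{\rm final}=[m])\to1\qquad\text{as }n\to\infty.$$

*Proof sketch.* In every stratum, $Y=1$ is more likely under treatment, so every remaining neuron keeps a nonzero contrast. See Appendix A.1. ∎

This example satisfies Assumptions A.1–A.3 of Mencattini et al. as printed. Their functions $h_{j,t}$ may depend on the arm, so their decomposition can always be arranged, and their transport errors vanish by randomization. The proof of their Lemma A.1 also uses that the $h_{j,t}$ cancel between arms. We therefore read screening-off as a hypothesis of their theorem.

**Cumulant contrasts.** For random variables $A,A',A''$, define
$$\Delta(A)=\mathbb E_1A-\mathbb E_0A,\qquad \Delta(A,A')=\mathrm{Cov}_1(A,A')-\mathrm{Cov}_0(A,A').$$
Let $\Delta(A,A',A'')$ be the corresponding difference of third joint central moments. These contrasts are multilinear.

**Lemma 3.1 (Cancellation and covariance recovery).** *Assume finite third moments.*

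*(i) Adding a vector independent of $(T,Y)$ to a vector-valued function of $Y$ changes none of the contrasts of its coordinates.*

*(ii) For every random variable $A$ and every $k$,*
$$\tau_k\big[\mathrm{Cov}_0(Y_k,A)+\mathrm{Cov}_1(Y_k,A)\big]=(1-p_k^0-p_k^1)\,\Delta(Y_k,A)-\Delta(Y_k,Y_k,A).\tag{1}$$

*Proof.* Means and central moments of order two and three add over independent vectors. The added vector has the same law in both arms, which gives (i).

Since $Y_k$ is binary, $(Y_k-p)^2=(1-2p)(Y_k-p)+p(1-p)$. Hence the third joint central moment of $(Y_k,Y_k,A)$ in arm $t$ is $(1-2p_k^t)\mathrm{Cov}_t(Y_k,A)$. The factor $1-2p_k^t$ equals $1-p_k^0-p_k^1-\tau_k$ for $t=1$, and $1-p_k^0-p_k^1+\tau_k$ for $t=0$. Subtracting gives (ii). ∎

Identity (1) turns *differences* between arms, which are free of noise, into a *sum* of covariances. A difference of covariance matrices can vanish, whereas $\boldsymbol\Sigma$ is positive definite. This is why we need no faithfulness or genericity condition.

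**Estimation.** We allow each neuron to have an observed *readout* $U_j$. It may be $Z_j$ itself, or a bin indicator such as $\mathbb 1\{Z_j>0\}$. In Theorems 4.1–4.3, codes and readouts are scaled so that **their sixth central moments are at most one in each arm**. For $0<\alpha\le1/8$, set
$$N=\lceil8\log(48m^3/\alpha)\rceil,\qquad \epsilon=32\sqrt{8N/n}.\tag{2}$$

**Lemma 3.2 (Uniform estimation).** *If $n\ge4N$, there are estimates $\hat\Delta$, each computable in $O(n)$ operations, such that with probability at least $1-\alpha$ every contrast of at most three codes or readouts is estimated within $\epsilon$.*

The estimates are medians of means (Appendix A.2). For $n<4N$, the procedures that use them return the empty set.

## 4 Cumulant Effect Search

**Recursive search.** Our first procedure keeps the recursion of NES. After selecting a neuron, it estimates how the corresponding outcome leaks into every code and subtracts that leakage. It stops when no remaining effect exceeds a running error bound $\rho$.

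> **Algorithm 1: Cumulant Effect Search (CES)**
>
> Set $S\gets\varnothing$, $\rho\gets\epsilon$ and $\hat R_j\gets\hat\Delta(Z_j)$ for all $j$. While $\max_{j\notin S}|\hat R_j|>\rho$:
>
> 1. Add a maximizer $i$ to $S$, and put $U=U_i$.
> 2. Let $\hat\Lambda(\cdot)$ be whichever of $\hat\Delta(U,\cdot)$ and $\hat\Delta(U,U,\cdot)$ makes $|\hat\Lambda(U)|$ larger. Stop if $\hat\Lambda(U)=0$.
> 3. Set $\hat\theta_j\gets\hat\Lambda(Z_j)/\hat\Lambda(U)$ and $\hat R_j\gets\hat R_j-\hat\Delta(U)\hat\theta_j$ for all $j$.
> 4. Set $\rho\gets\rho+2\epsilon\,(1+\|\hat\theta\|_\infty)\,(1+|\hat\Delta(U)/\hat\Lambda(U)|)$.
>
> Return $S$.

**Assumption 4.1 (Noisy readouts).** The outcomes are pairwise uncorrelated within each arm. For each $k$, there are a variable $\zeta_k$ independent of $(T,Y)$ and a function $h_k$ such that
$$U_{j_k}=u_kY_k+\zeta_k,\qquad \mathbb E[Z\mid T,Y,\zeta_k]=\mathbf VY+h_k(\zeta_k).$$
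The numbers $\sigma,L\ge1$ satisfy $|u_k|\ge1/\sigma$ and $\|v_k\|_\infty\le L|u_k|$.

**Assumption 4.2 (Round-wise alignment).** There is $\Gamma>0$ such that, for every nonempty $K\subseteq[r]$, the vector $R^K=\sum_{k\in K}\tau_kv_k$ satisfies
$$\max_{k\in K}|R^K_{j_k}|\ \ge\ \max_{j\notin J}|R^K_j|+\Gamma/\sigma.$$

**Theorem 4.1 (Recovery without screening-off).** *Under Assumptions 4.1 and 4.2, suppose*
$$n\ \ge\ C\,\frac{r^2L^2\sigma^6}{\lambda^2\Gamma^2}\,\log\frac m\alpha.$$
*Then, with probability at least $1-\alpha$, CES returns exactly $J$ in $O(nmr)$ operations. In particular, taking $\alpha=1/n$ gives $\Pr(S_{\rm final}=J)\to1$ whenever $\log m=o(n)$ and the other parameters are fixed.*

*Proof sketch.* Both contrasts in step 2 give the population ratio $\theta=v_k/u_k$. By (1), their denominators cannot both be small. Step 3 therefore removes $\tau_kv_k$, up to an error that step 4 bounds. See Appendix A.3. ∎

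**Discussion.** Assumption 4.2 is Principal–Max with a margin, in the round-by-round form that the induction of Mencattini et al. uses.

Assumption 4.1 contains the situation their argument describes, in which binning a principal neuron reveals its outcome. There $U_{j_k}=Y_k$ and $\zeta_k=0$, and the noise in the codes may depend on $(T,Y)$ in any way that preserves linear means. Uncorrelatedness corresponds to their requirement that adjusting for one outcome leave the other effects unchanged. Indeed, $\mathbb E[Y_l\mid Y_k,T]=\beta_0+\beta_1Y_k+\tau_lT$ forces $\beta_1\tau_k=0$.

The assumption also allows readout noise of any size, correlated with the other neurons. In particular, CES is consistent in the example of Theorem 3.1.

**Dependent outcomes and polysemantic principal neurons.** Outcomes may be correlated, or one may fully mediate the effect on another. A principal neuron may also respond to several outcomes. We handle all of these cases in the following model, where $\mathbf V_J$ is the square matrix of principal rows.

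**Assumption 4.3 (Additive background).** $Z=\mathbf VY+\xi$, where $\xi$ is independent of $(T,Y)$ and has an unknown joint law.

**Assumption 4.4 (Uniform alignment).** $\mathbf V_J$ is invertible and, for some $\gamma\in(0,1]$,
$$|(\mathbf Vx)_j|\le(1-\gamma)\|\mathbf V_Jx\|_\infty\qquad\text{for all }x\in\mathbb R^r,\ j\notin J.$$
The absolute row and column sums of $\mathbf V_J^{-1}$ are at most $\sigma$, and the absolute row sums of $\mathbf V_J$ are at most $L/\sigma$, where $\sigma,L\ge1$.

If the foundation model features are linear in $Y$ with an independent background, the SAE pre-activations satisfy Assumption 4.3. Assumption 4.4 asks for Principal–Max for every effect vector $x$. In it, $\sigma$ is a noise-to-signal ratio and $L$ is a condition number.

> **Algorithm 2: Cumulant Hull Test**
>
> For each neuron $j$, form $\hat g_j=\big(\hat\Delta(Z_a,Z_j),\ \hat\Delta(Z_a,Z_b,Z_j)\big)_{a,b\in[m]}$. Solve the linear programs
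> $$\hat D_j=\min_{\|\beta\|_1\le1}\Big\|\hat g_j-\sum_{i\ne j}\beta_i\hat g_i\Big\|_\infty.$$
> Return $\hat S=\{j:\hat D_j>2\epsilon\}$.

**Theorem 4.2 (Recovery under arbitrary dependence).** *Under Assumptions 4.3 and 4.4, $\Pr(\hat S\subseteq J)\ge1-\alpha$ for every $n$. Moreover, for any number of effects, $\Pr(\hat S=J)\ge1-\alpha$ once*
$$n\ \ge\ C\,\frac{L^2\sigma^6}{\tau^2\lambda^2\gamma^2}\,\log\frac m\alpha.$$

*Proof sketch.* The background cancels from the population vectors $g_j$, so those of non-principal neurons lie in the symmetric convex hull of the principal ones. By (1), each principal vector is at distance at least $\tau\lambda\gamma/(4L\sigma^3)$ from the symmetric convex hull of all the others. See Appendix A.4. ∎

**Theorem 4.3 (Lower bounds).** *There is an absolute constant $\sigma_0$ such that the following hold for $\sigma\ge\sigma_0$ and $\alpha\le1/8$.*

*(a) Let $m\ge3$, $\tau,\lambda\le1/50$ and $\gamma\in(0,1]$. Any procedure that returns $J$ with probability at least $1-\alpha$ on every model of Theorem 4.2 with these parameters, $r=2$ and $L=4$, needs*
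$$n\ \ge\ c\,\frac{\sigma^6}{\tau^2\lambda^2\gamma^2}\,\log\frac m\alpha.$$

*(b) Let $\Gamma\le1/2$. There are two models of Theorem 4.1 with $m=2$, $U=Z$, $L=1$ and $\lambda=3/8$, one with $r=1$ and one with $r=2$, whose means and covariances agree in each arm. Distinguishing them with both error probabilities at most $\alpha$ needs $n\ge c\,\sigma^6\Gamma^{-2}\log(1/\alpha)$.*

*Proof sketch.* We choose the backgrounds so that the competing models have identical control arms. Their treated arms then differ by a third-order finite difference of a smooth density. See Appendix A.5. ∎

**Discussion.** In the range of Theorem 4.3(a), for any fixed $L\ge4$, the hull test is optimal in all six parameters $\sigma,\tau,\lambda,\gamma,m,\alpha$ at once. It needs no knowledge of $r,\sigma,\tau,\lambda,\gamma$ or $L$. Part (b) answers the motivating question: means and covariances cannot always distinguish one behavior from two, and the resulting factor $\sigma^6$ is unavoidable.

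**Dropping alignment.** For consistency alone, much less is needed. Our last result covers nonlinear encoders and latent attributes $W$ that influence both the outcomes and the measurement.

**Assumption 4.5 (Linear features).** We observe features $H=\mathbf A\bar Y+\xi$, and $Z=f(H)$ for a known Lipschitz map $f$, such as a ReLU encoder. Here:

- $\bar Y=(Y,W)\in\{0,1\}^d$, with $d$ unknown, and the average treatment effect on $W$ is zero;
- $\xi$ is independent of $(T,\bar Y)$;
- each point of $\{0,1\}^d$ has positive probability in at least one arm;
- the columns of $\mathbf A$ are linearly independent over the rationals, and its entries are bounded by a known constant.

In this model, $v_k=\mathbb E[f(H^{k\to1})-f(H^{k\to0})]$, where $H^{k\to y}$ is $H$ with $Y_k$ set to $y$ and the arms have equal weight. No moments are assumed. Rational independence holds for almost every $\mathbf A$, even with more attributes than features.

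**Theorem 4.4 (Consistency without alignment).** *Under Assumption 4.5, there is an estimator with $\Pr(\hat r=r)\to1$ and $(\hat\tau_k,\hat v_k)\to(\tau_k,v_k)$ in probability, up to the order of the pairs and the sign of each pair. If also Assumption 4.2 holds and $|V_{j_kk}|>|V_{j_kl}|$ for all $l\ne k$, then $J$ is recovered with probability tending to one.*

*Proof sketch.* The ratio of the characteristic functions of the two arms does not involve $\xi$. In lowest terms, it determines a parallelepiped whose edges are the attribute directions. A minimum-distance fit makes this identification consistent. See Appendix A.6. ∎

The two extra conditions in the last sentence are the two parts of the alignment condition of Mencattini et al. For linear features, their conclusion thus holds for our estimator with their Assumption A.3 deleted.

## 5 Related Works

**Effect discovery in learned representations.** The problem, the alignment condition and the recursive design are due to Mencattini et al. (2025). Cadei et al. (2026) treat the parallel problem for effect modifiers with NEXIS, a Markov blanket search. They prove recovery with asymptotic probability at least $1-\alpha$, assuming faithfulness and that each concept is independent of the other neurons given its principal neuron. A Markov blanket search would not repair Theorem 3.1, because there the blanket of $T$ is the whole dictionary (Appendix A.1). Carlson (2025) develops high-dimensional multiple testing for interpretable features, and Wibisono and Wang (2026) learn a maximally contrasting outcome feature. Their targets differ from the principal set studied here.

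**Contrastive and higher-moment methods.** Removing a background by subtracting moments or cumulants is an established idea. Zou et al. (2013) use it for parametric mixtures, Ge and Zou (2016) for paired views, and Wang et al. (2024) for independent sources. Ratios of cumulants as errors-in-variables slopes go back to Geary (1942). DiTraglia and García-Jimeno (2019) compare the first three moments across the values of an instrument to identify the effect of one misclassified binary regressor. Our use of (1) handles an unknown number of dependent outcomes, with no designated proxies and no model for the background law.

**Tools from other inverse problems.** Algorithm 2 adapts the anchor test for separable nonnegative matrix factorization of Arora et al. (2012). What we add is the separation bound for cumulant contrasts. The cross-multiplication and coprimality argument in Theorem 4.4 comes from two-channel blind identification (Xu et al., 1995). A $\sigma^6$ cost caused by third moments is also known in multi-reference alignment (Perry et al., 2019). Our lower bound uses the freedom of the background to obtain the sharp dependence on $\tau,\lambda,\gamma$ and $m$ as well.

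## 6 Conclusion

Principal neurons can be recovered even when they do not screen off their outcomes. Cumulant contrasts remove the noise that stratification leaves behind, and in additive backgrounds they achieve the optimal sample size.

**Limitations.** Our measurement assumptions do not contain every distribution with screening-off. In particular, we do not treat continuous outcomes, and our finite-sample results exclude principal readouts whose noise depends on the outcome. Those results also require a known sixth-moment bound. We do not know whether the factor $r^2$ in Theorem 4.1 is necessary. The hull test computes $O(m^3)$ contrasts, and Theorem 4.4 has neither a rate nor an efficient algorithm. We report no experiments.

# Appendix

## A Proofs

### A.1 Significance collapse after stratification (Theorem 3.1)

Write $p^t=p_1^t$. Fix $S$ and $j\notin S$. Let $G$ be a cell defined by the population quantiles of $Z_S$, and put $w_y=\Pr(G\mid Y=y)$. Both $w_0$ and $w_1$ are positive. Since $\xi_j$ is independent of $(T,Y,Z_S)$,
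$$\mathbb E_t[Z_j\mid G]=\mathbb E\xi_j+(v)_j\,\frac{p^tw_1}{p^tw_1+(1-p^t)w_0}.$$
The fraction is strictly increasing in $p^t$. The contrast in every cell is therefore nonzero and has the sign of $(v)_j$.

The empirical quantiles converge, and cell boundaries have probability zero. By the uniform law of large numbers over boxes, the cell frequencies, means and variances converge as well. The stratified estimate thus has a nonzero limit while its standard error tends to zero, so its $p$-value tends to zero.

There are finitely many pairs $(S,j)$. With probability tending to one all these tests reject, and NES continues until $S=[m]$. ∎

Replacing $w_y$ by the density of $Z_S$ given $Y=y$ shows that $\mathbb E[Z_j\mid Z_S,T]$ depends on $T$. Hence no proper subset of the neurons is a Markov blanket of $T$.

### A.2 Uniform estimation (Lemma 3.2)

Take four independent units from one arm, indexed by subscripts. The variables
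$$A_1,\qquad (A_1-A_2)(A'_1-A'_3),\qquad (A_1-A_2)(A'_1-A'_3)(A''_1-A''_4)$$
are unbiased for the mean, the covariance and the third joint central moment, as conditioning on unit 1 shows. Each difference has $L^6$ norm at most 2. By Hölder's inequality, each variance is at most 64.

Split the arm into $N$ blocks of $\lfloor n/(4N)\rfloor\ge n/(8N)$ quadruples, and take the median of the block averages. By Chebyshev's inequality, a block average errs by more than $16\sqrt{8N/n}=\epsilon/2$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-N/8}$.

The two arms have at most $2\cdot3(2m)^3=48m^3$ such moments. Apply a union bound and subtract the estimates of the two arms. ∎

In Appendices A.3 and A.4 we work on the event of this lemma.

### A.3 Recovery without screening-off (Theorem 4.1)

By (2), for $C$ large enough the sample size condition gives $n\ge4N$ and
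$$\epsilon\le\frac{\lambda\Gamma}{100\,rL\sigma^3}.\tag{3}$$
Fix $k$, and write $U=U_{j_k}$, $u=u_k$ and $\theta=v_k/u$. Then $\|\theta\|_\infty\le L$ and $\Delta(U)\theta=\tau_kv_k$.

**Step 1: The ratios identify the leakage.** Write $Z=\mathbf VY+h_k(\zeta_k)+\eta$, where $\mathbb E[\eta\mid T,Y,\zeta_k]=0$. Since $U$ is a function of $(Y,\zeta_k)$, we have $\Delta(U,\eta_j)=\Delta(U,U,\eta_j)=0$. Lemma 3.1(i) removes $(\zeta_k,h_k(\zeta_k))$. For $l\ne k$, uncorrelatedness and (1) give $\Delta(Y_k,Y_l)=\Delta(Y_k,Y_k,Y_l)=0$. Therefore
$$\Delta(U,Z_j)=uV_{jk}\,\Delta(Y_k,Y_k)=\theta_j\,\Delta(U,U),$$
$$\Delta(U,U,Z_j)=u^2V_{jk}\,\Delta(Y_k,Y_k,Y_k)=\theta_j\,\Delta(U,U,U).$$

**Step 2: One denominator is large.** Let $a=\max\{|\Delta(U,U)|,|\Delta(U,U,U)|\}$. Identity (1) with $A=Y_k$ gives $\lambda|\tau_k|\le a/u^2+a/|u|^3$. Multiplying by $|u|$,
$$\lambda|\Delta(U)|\le2\sigma^2a.$$
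Assumption 4.2 with $K=\{k\}$ gives $|\Delta(U)|\ge\Gamma/(L\sigma)$. By (3), $|\Delta(U)|\ge\epsilon$ and $a\ge3\epsilon$. Hence
$$|\hat\Lambda(U)|\ge\tfrac23a\ge2\epsilon,\qquad |\hat\Delta(U)/\hat\Lambda(U)|\le6\sigma^2/\lambda.$$

**Step 3: The error bound is valid and small.** By Steps 1 and 2,
$$|\hat\theta_j-\theta_j|\le\frac{(1+|\theta_j|)\,\epsilon}{|\hat\Lambda(U)|}\le\frac{1+|\theta_j|}{2}.$$
It follows that $1+|\theta_j|\le2(1+|\hat\theta_j|)$ and $1+|\hat\theta_j|\le3L$. Moreover,
$$|\hat\Delta(U)\hat\theta_j-\tau_kV_{jk}|\le|\hat\Delta(U)|\,|\hat\theta_j-\theta_j|+\epsilon|\theta_j|\le\epsilon(1+|\theta_j|)\big(1+|\hat\Delta(U)/\hat\Lambda(U)|\big).$$
So when $j_k$ is selected, the error in the subtracted vector is at most the increment of $\rho$. That increment is at most $2\epsilon\cdot3L\cdot7\sigma^2/\lambda=42L\sigma^2\epsilon/\lambda$.

**Step 4: Induction.** We claim that before each round $S\subseteq J$ and $\|\hat R-R^K\|_\infty\le\rho$, where $K=\{k:j_k\notin S\}$. This holds initially because $\Delta(Z_j)=R_j^{[r]}$. While it holds, Step 3 and (3) give
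$$\rho\le43\,rL\sigma^2\epsilon/\lambda<\Gamma/(2\sigma).$$

If $K\ne\varnothing$, Assumption 4.2 gives
$$\max_{k\in K}|\hat R_{j_k}|>\max_{j\notin J}|R_j^K|+\rho\ge\max\Big\{\rho,\ \max_{j\notin J}|\hat R_j|\Big\}.$$
The algorithm therefore selects a new principal neuron, and Step 3 preserves the claim. If $K=\varnothing$, then $R^K=0$ and the algorithm stops. Each of the $r$ rounds computes $O(m)$ contrasts. ∎

### A.4 Recovery under arbitrary dependence (Theorem 4.2)

Let $g_j$ and $D_j$ be the population versions of $\hat g_j$ and $\hat D_j$. Since $\|\beta\|_1\le1$, we have $|\hat D_j-D_j|\le2\epsilon$.

Put $X=\mathbf VY$. By Lemma 3.1(i), $g_j=g(X_j)$ for the linear map
$$g(A)=\big(\Delta(X_a,A),\ \Delta(X_a,X_b,A)\big)_{a,b\in[m]}.$$
Also $X=\mathbf BX_J$, where $\mathbf B=\mathbf V\mathbf V_J^{-1}$. Row $j_k$ of $\mathbf B$ is the unit vector $e_k$. By Assumption 4.4, each non-principal row has $\ell_1$ norm at most $1-\gamma$.

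**Step 1: No false discoveries.** For $j\notin J$, we have $g_j=\sum_kB_{jk}g_{j_k}$. Thus $D_j=0$ and $j\notin\hat S$.

**Step 2: A principal residual is correlated with some outcome.** Fix $j=j_k$ and any $\beta$ with $\|\beta\|_1\le1$. Write
$$A=X_j-\sum_{i\ne j}\beta_iX_i=z^\top X_J,\qquad z=e_k-x,$$
where $x=\sum_{i\ne j}\beta_i\mathbf B_{i\cdot}^\top$. We have $\|x\|_1\le1$ and $|x_k|\le1-\gamma$. Consequently
$$z_k\ge\gamma,\qquad\|z\|_1\le z_k+1-|x_k|\le2z_k.$$

Now $A=w^\top Y$ with $w=\mathbf V_J^\top z$. The row sums of $\mathbf V_J$ give $\|w\|_1\le2Lz_k/\sigma$. The column sums of $\mathbf V_J^{-1}$ give $z_k\le\sigma\|w\|_\infty\le\sigma\|w\|_2$. Therefore
$$\|\boldsymbol\Sigma w\|_\infty\ge\frac{w^\top\boldsymbol\Sigma w}{\|w\|_1}\ge\frac{\lambda z_k}{2L\sigma}\ge\frac{\lambda\gamma}{2L\sigma}.\tag{4}$$

**Step 3: The contrasts detect this correlation.** Each $Y_l$ is a linear combination of the coordinates of $X_J$, with coefficients of $\ell_1$ norm at most $\sigma$. By multilinearity,
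$$|\Delta(Y_l,A)|\le\sigma\|g(A)\|_\infty,\qquad|\Delta(Y_l,Y_l,A)|\le\sigma^2\|g(A)\|_\infty.$$
The left side of (1), applied to $Y_l$, is $\tau_l(\boldsymbol\Sigma w)_l$. Hence $\tau\|\boldsymbol\Sigma w\|_\infty\le2\sigma^2\|g(A)\|_\infty$. Combining this with (4) and minimizing over $\beta$,
$$D_j\ge\frac{\tau\lambda\gamma}{4L\sigma^3}.$$
At the stated sample size this exceeds $4\epsilon$, so $j\in\hat S$. ∎

### A.5 Lower bounds (Theorem 4.3)

**Step 1: Two smoothing bounds.** Let $C_0\ge1$ be twice the $L^6$ norm of a standard logistic variable. Put $s=\sigma/(8C_0)$ and $\sigma_0=40C_0$, so that $s\ge5$. In any dimension, let $q$ be the density of independent logistic coordinates of scale $s$.

Write $\delta_x$ for a point mass and $\nabla_x=\delta_x-\delta_0$. For a discrete signed measure $\nu$, let
$$\|\nu\|=\sum_x|\nu(\{x\})|\,e^{\|x\|_1/s}.$$
This norm is submultiplicative under convolution.

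The first three derivatives of the standard logistic density, divided by that density, are $y$, $(3y^2-1)/2$ and $3y^3-2y$, where $y=-\tanh(x/2)$. All lie in $[-1,1]$. So each partial derivative of $q$ of order $i\le3$ is at most $s^{-i}q$ in absolute value. In particular, $q(x-h)/q(x)$ lies between $e^{-\|h\|_1/s}$ and $e^{\|h\|_1/s}$. It follows that, pointwise,
$$|\nu*q|\le\|\nu\|\,q,\qquad |\nabla_{h_1}*\nabla_{h_2}*\nabla_{h_3}*q|\le q\prod_{i=1}^3\frac{\|h_i\|_1}{s}\,e^{\|h_i\|_1/s}.\tag{5}$$
For the second bound, write the finite difference as an integral of a third derivative over $[0,1]^3$.

**Step 2: The models for part (a).** In the control arm, let $Y$ equal $(1,0)$ and $(0,1)$ with probability $2\lambda$ each, and $(0,0)$ otherwise. The treatment moves mass $\tau$ from $(0,0)$ to $(1,1)$. Both effects equal $\tau$. The eigenvalues of $\mathrm{Cov}_0(Y)$ are $2\lambda$ and $2\lambda-8\lambda^2\ge\lambda$.

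Work in $\mathbb R^{m+1}$, with basis $e_0,\dots,e_m$. For $j\in\{2,\dots,m\}$, put $b_j=e_0+\gamma e_j$ and $a_j=e_1-b_j$. The signal $a_jY_1+b_jY_2$ has law
$$\mu_j=\delta_0+2\lambda(\nabla_{a_j}+\nabla_{b_j})$$
in the control arm, and law $\mu_j+\tau\nabla_{e_1}$ in the treated arm.

Since $e^{3/s}\le2$, we have $\|\delta_0-\mu_j\|\le12\lambda\le1/4$. Thus $\mu_j$ has the convolution inverse $\nu_j=\sum_{i\ge0}(\delta_0-\mu_j)^{*i}$, which has total mass one and satisfies $\|\nu_j-\delta_0\|\le1/3$. By (5), $\nu_j*q\ge2q/3$, so $\nu_j*q$ is a probability density.

In model $j$, let $\tilde Z$ be the signal plus an independent background with this density. Then $\tilde Z$ has density $q$ in the control arm, for every $j$. In the treated arm it has density
$$q_j=q+\tau\,\nabla_{e_1}*\nu_j*q,\qquad\text{with}\quad|q_j-q|\le4\tau q\le q/2.\tag{6}$$

Define the codes by the same map in every model:
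$$Z_1=\frac2\sigma\tilde Z_1,\qquad Z_i=\frac2\sigma\big(\tilde Z_i+(1-\gamma)\tilde Z_0\big)\quad(2\le i\le m).$$
By (6), each $\tilde Z_i$ has $L^6$ norm at most $C_0s$ in each arm. Each centered code therefore has $L^6$ norm at most $8C_0s/\sigma=1$.

Up to the factor $2/\sigma$, row 1 of $\mathbf V$ is $(1,0)$, row $j$ is $(-1,1)$, and all other rows are $(1-\gamma)(-1,1)$. So Assumptions 4.3 and 4.4 hold with $J=\{1,j\}$ and $L=4$.

**Step 3: The treated arms are close.** For $i\ne j$, put $h=b_j-b_i=a_i-a_j$. Direct expansion gives
$$\mu_j-\mu_i=2\lambda\,\delta_{a_j}*\nabla_h*\nabla_{b_i-a_j}.$$
Since $\nu_i-\nu_j=\nu_i*\nu_j*(\mu_j-\mu_i)$,
$$q_i-q_j=2\tau\lambda\;\nu_i*\nu_j*\delta_{a_j}*\nabla_{e_1}*\nabla_h*\nabla_{b_i-a_j}*q.$$
Here $\|h\|_1=2\gamma$ and $\|b_i-a_j\|_1\le5$. Thus (5) gives $|q_i-q_j|\le C\tau\lambda\gamma s^{-3}q$. Together with (6),
$$\mathrm{KL}(q_j\,\|\,q_i)\le\int\frac{(q_j-q_i)^2}{q_i}\le C\,\frac{\tau^2\lambda^2\gamma^2}{\sigma^6}.$$

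**Step 4: Testing.** In model 2, the $m-2$ wrong outputs $\{1,j\}$, $j\ge3$, have total probability at most $\alpha$. One of them has probability at most $\alpha/(m-2)$. In model $j$, that same output has probability at least $1-\alpha$. The control samples have the same law in both models, so the data processing inequality gives
$$n\,\mathrm{KL}(q_j\,\|\,q_2)\ge(1-\alpha)\log\frac{m-2}\alpha-\log2\ge\frac12\log\frac{m-2}\alpha\ge\frac14\log\frac m\alpha.$$
With Step 3, this proves (a).

**Step 5: Part (b).** Work in $\mathbb R^2$. Put $a=2e_1$, $b=e_2$ and $p^t=(1+(2t-1)\Gamma)/2$. Consider the signal laws
$$\mu_t=\delta_0+p^t\nabla_{a+b},\qquad\mu'_t=(\delta_0+p^t\nabla_a)*(\delta_0+p^t\nabla_b).$$
The first has one outcome. The second has two outcomes, independent within each arm. Give the first model the background $\mu'_0*q$ and the second the background $\mu_0*q$. Divide the observations by $\sigma$, and take $U=Z$.

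Both models satisfy Assumptions 4.1 and 4.2 with the stated parameters, with $J=\{1\}$ and $J=\{1,2\}$ respectively. Their centered codes have $L^6$ norm at most $(C_0s+4)/\sigma\le1$. Their control arms coincide.

Expanding gives $\mu'_t=\mu_t-\kappa\,\nabla_a*\nabla_b$, where $\kappa=p^t(1-p^t)=(1-\Gamma^2)/4$ does not depend on $t$. Before scaling, the treated densities therefore differ by
$$(\mu_1*\mu'_0-\mu'_1*\mu_0)*q=-\kappa\Gamma\,\nabla_{a+b}*\nabla_a*\nabla_b*q.$$
This difference integrates every polynomial of degree at most two to zero, so the means and covariances agree. Both treated densities are at least $e^{-6/s}q$. By (5), their divergence is at most $C\Gamma^2/\sigma^6$. The argument of Step 4, with two models, finishes the proof. ∎

### A.6 Consistency without alignment (Theorem 4.4)

Let $a_k$ be the columns of $\mathbf A$. Let $\mu_t$ be the law of $\mathbf A\bar Y$ in arm $t$, and put $P_t(z)=\mathbb E_t\prod_kz_k^{\bar Y_k}$. We write $\varphi$ for characteristic functions, with $\varphi_t$ that of $H$ in arm $t$. A *relabeling* permutes the attributes and replaces some pairs $(\bar Y_k,a_k)$ by $(1-\bar Y_k,-a_k)$, shifting $\xi$ accordingly.

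We use two standard facts (see Sturmfels, 1996, Chapter 2). The Newton polytope of a product of Laurent polynomials is the Minkowski sum of their Newton polytopes. A Minkowski sum of polytopes has at least the dimension and at least as many vertices as each summand, and it has an edge parallel to each edge of a summand.

**Step 1: Reduction to coprime polynomials.** Suppose $P_0$ and $P_1$ have a nonconstant common factor $G$, normalized so that $G(1,\dots,1)=1$. Let $I$ index the variables that occur in $G$. Each $P_t$ has degree at most one in each variable, so $P_t/G$ involves no variable from $I$.

Setting either group of variables to one shows that $G$ and $P_t/G$ are the generating functions of $\bar Y_I$ and $\bar Y_{I^c}$ in arm $t$. Thus $\bar Y_I$ is independent of $(T,\bar Y_{I^c})$, and it contains no affected outcome. Absorbing its contribution into $\xi$ preserves Assumption 4.5 and every $(\tau_k,v_k)$. Repeating this, we may assume that $P_0$ and $P_1$ are coprime.

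**Step 2: Uniqueness.** A *candidate* consists of a matrix $\mathbf A'$ with $d'$ columns and two arbitrary laws on $\{0,1\}^{d'}$. Let $\mu'_0,\mu'_1$ be its signal laws. We claim that a candidate with $d'\le d$ and
$$\varphi_1\varphi_{\mu'_0}=\varphi_0\varphi_{\mu'_1}\tag{7}$$
is a relabeling of the truth.

We have $\varphi_t=\varphi_{\mu_t}\varphi_\xi$, and $\varphi_\xi\ne0$ near the origin. Characteristic functions of finitely supported laws are analytic. So (7) gives
$$\mu_1*\mu'_0=\mu_0*\mu'_1.\tag{8}$$
The columns of $\mathbf A$ and $\mathbf A'$ generate a finitely generated torsion-free abelian group. Identify it with some $\mathbb Z^M$, and carry the columns and measures over to $\mathbb Z^M\subset\mathbb R^M$. There, rational independence makes the $a_k$ linearly independent over $\mathbb R$.

On each coset of the lattice generated by the $a_k$, equation (8) reads $P_1Q_0=P_0Q_1$ for Laurent polynomials $Q_0,Q_1$. Coprimality gives $Q_t=P_tQ$ with a common $Q$. Summing over cosets, $\mu'_t=\mu_t*\nu$ for one finitely supported signed measure $\nu$. By the support assumption,
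$$\operatorname{conv}\operatorname{supp}(\mu'_0+\mu'_1)=\mathbf A[0,1]^d+\operatorname{conv}\operatorname{supp}\nu.\tag{9}$$

The right side has dimension at least $d$ and at least $2^d$ vertices. The left side is the hull of a subset of $\mathbf A'\{0,1\}^{d'}$. Hence $d'=d$, the columns of $\mathbf A'$ are independent, and the left side is $\mathbf A'[0,1]^d$. Comparing edges, after reordering we have $a'_k=c_ka_k$ with real $c_k\ne0$.

To find $c_k$, consider $F(x)=P_1(e^x)/P_0(e^x)$ on $\mathbb R^d$, with the exponential taken coordinatewise. This function depends on $x_k$. Otherwise, by coprimality, neither $P_t$ would involve $z_k$, contrary to the support assumption.

Fix the other coordinates so that $F$ is nonconstant in $x_k$. It is then an invertible Möbius function of $e^{x_k}$. Taking Laplace transforms in (8) shows that it is also an invertible Möbius function of $e^{c_kx_k}$. The period group of its meromorphic extension is therefore both $2\pi i\mathbb Z$ and $(2\pi i/c_k)\mathbb Z$. So $c_k=\pm1$.

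The two parallelepipeds in (9) are now translates of each other, which forces $\nu$ to be the unit mass at the translation vector. This proves the claim.

**Step 3: Estimating the attributes.** Let $\Theta_{d',r'}$ be the compact set of candidates with $d'$ attributes, entries within the known bound, and zero effect on the last $d'-r'$ attributes. Let $\|\cdot\|_*$ be the $L^2$ norm under the standard Gaussian measure. With empirical characteristic functions $\hat\varphi_t$, define
$$\hat\ell=\|\hat\varphi_1\varphi_{\mu'_0}-\hat\varphi_0\varphi_{\mu'_1}\|_*,$$
and let $\ell$ be its population version. Both are continuous in the candidate. Uniformly over all candidates,
$$|\hat\ell-\ell|\le\|\hat\varphi_0-\varphi_0\|_*+\|\hat\varphi_1-\varphi_1\|_*=O_P(n^{-1/2}).$$

Choose the lexicographically first pair $(\hat d,\hat r)$, with $0\le\hat r\le\hat d\le n$, for which $\min_{\Theta_{\hat d,\hat r}}\hat\ell\le n^{-1/4}$, and take a minimizer. If there is no such pair, return no effects.

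The true pair passes with probability tending to one. On each of the finitely many earlier sets, $\min\ell>0$ by Step 2 and compactness. Hence $\Pr((\hat d,\hat r)=(d,r))\to1$. On $\Theta_{d,r}$, the only zeros of $\ell$ are relabelings. By compactness, $\hat{\mathbf A}$ and the two fitted laws converge in probability, up to relabeling. In particular, so do the fitted effects $\hat\tau_k$.

**Step 4: Estimating the neural representations.** Choose a probability law $\hat Q$ that minimizes $\|\hat\varphi_0-\varphi_{\hat\mu_0}\varphi_{\hat Q}\|_*$ to within $1/n$. Comparing with the law of $\xi$ gives, after relabeling,
$$\|\varphi_{\mu_0}(\varphi_{\hat Q}-\varphi_\xi)\|_*\to0\qquad\text{in probability}.$$
The analytic function $\varphi_{\mu_0}$ is nonzero almost everywhere. Passing to subsequences, $\varphi_{\hat Q}\to\varphi_\xi$ almost everywhere. Lévy's continuity theorem, in its almost-everywhere form, shows that $\hat Q$ converges weakly to the law of $\xi$, in probability.

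Define $\hat v_k$ by the formula for $v_k$ in the fitted model. It is a finite weighted sum of $\hat Q$-integrals of functions $x\mapsto f(x+\hat{\mathbf A}y')-f(x+\hat{\mathbf A}y)$, with $y,y'\in\{0,1\}^d$. Since $f$ is Lipschitz, these functions converge uniformly to bounded continuous functions. Hence $\hat v_k\to v_k$, up to relabeling. Complementing $Y_k$ changes the signs of $\tau_k$ and $v_k$ together.

**Step 5: Recovering the principal neurons.** Start with $K=[\hat r]$ and run $\hat r$ rounds. In each, select the unused neuron $j$ that maximizes $|\sum_{k\in K}\hat\tau_k\hat V_{jk}|$. Then remove from $K$ the index that maximizes $|\hat V_{jk}|$. This rule is unaffected by relabeling.

Once the estimates are close enough, Assumption 4.2 forces $j=j_k$ for some $k\in K$. The inequalities $|V_{j_kk}|>|V_{j_kl}|$ then force that same $k$ to be removed. The output is therefore $J$ with probability tending to one. ∎
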